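# Divergence of Frank-Wolfe Iterates on Semialgebraic and Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the Frank-Wolfe (FW) algorithm typically control objective values, the FW gap, or limit points. For projected gradient methods, semialgebraic data also guarantee convergence of the iterates. We prove that no step size rule gives FW with exact linear optimization this guarantee. We exhibit one convex rational function on the $3\times3$ nuclear norm ball, or spectrahedron, such that from every start outside a proper subspace, no sequence of step sizes in $[0,1]$ makes the iterates converge to a stationary point. We then show that each classical rule, including $t^{-\alpha}$, $2/(t+1)$, $1/t$, the short step and exact line search, fails on some least-squares problem over a polytope, from a relatively open set of starts. Finally, we give $4\times 4$ matrix completion instances, with the square loss or a non-convex robust loss, on which the predictions of open-loop FW started at zero oscillate forever.

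## 1 Introduction

For a compact convex set $\mathcal C$ and a smooth, possibly non-convex function $F$, consider the problem

$$\min_\theta F(\theta)\quad\text{s.t.}\quad\theta\in\mathcal C. \tag{1}$$

The FW algorithm [2, 3] solves (1) through linear optimization over $\mathcal C$. Lafond, Wai and Moulines [1] bounded its gap for the step sizes $t^{-\alpha}$. They also proved that its limit points are stationary when $\alpha>1/2$ and $F$ has finitely many stationary values. We ask whether the iterates converge. This matters in their application, matrix completion: the objective depends only on the observed entries, while the desired output consists of the missing ones.

Most of the theory concerns values and gaps [3, 4, 5, 6]. The closest work to ours is by Bolte, Combettes and Pauwels [7], who showed that FW iterates can diverge for smooth convex objectives. Their instances are tailored to particular step size rules. Their objectives interpolate infinitely many prescribed level sets [8], a construction that provides neither analyticity nor semialgebraicity.

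Such pathologies are usually removed by assuming semialgebraic data. The Kurdyka-Łojasiewicz inequality then gives convergence of the projected gradient algorithm, even without convexity [9]. This approach also works for FW variants that satisfy an angle condition [10], and for unit-step FW with a strongly concave objective [11]. The recent last-iterate theorem of [12] concerns problems with a unique solution. To our knowledge, the question has remained open for classical FW on semialgebraic problems, and even on convex quadratic programs, the setting of [2].

**Contributions.** We answer both questions negatively. Theorem 1 gives a single convex semialgebraic instance that defeats *every* sequence of step sizes. The obstruction therefore lies in the FW direction itself. Theorem 2 gives a least-squares counterexample for each classical rule. Corollary 3 shows divergence in the matrix completion model of [1], with the losses and step sizes used there. None of these results depends on an adversarial choice between tied vertices.

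**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The probability simplex in $\mathbb R^n$ is $\Delta_n$. A sequence *diverges* if it has no limit. The imaginary unit is $i$.

**Preliminaries.** From $\theta_1\in\mathcal C$, the FW algorithm performs

$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_ta_t,\qquad a_t\in\arg\min_{a\in\mathcal C}\langle\nabla F(\theta_t),a\rangle, \tag{2}$$

with $\gamma_t\in[0,1]$. Throughout, the linear optimization (LO) step is exact and returns an extreme point. The FW gap is $g_t:=\langle\nabla F(\theta_t),\theta_t-a_t\rangle$. Besides open-loop rules, we consider exact line search and the two short-step rules with parameter $L$ (see [4, 5]):

$$\gamma_t\in\arg\min_{\gamma\in[0,1]}F(\theta_t+\gamma(a_t-\theta_t)),\qquad \gamma_t=\min\Big\{1,\frac{g_t}{L\|a_t-\theta_t\|^2}\Big\},\qquad\gamma_t=\min\Big\{1,\frac{g_t}{L}\Big\}. \tag{3}$$

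## 2 Main Results

Consider the nuclear norm ball and the spectrahedron,

$$\mathcal B:=\{\theta\in\mathbb R^{3\times3}:\|\theta\|_*\le1\},\qquad\mathcal S:=\{\theta\in\mathbb R^{3\times3}:\theta=\theta^\top\succeq0,\ \operatorname{tr}\theta=1\}\subset\mathcal B.$$

Define three affine functions of $\theta$, the first two complex-valued:

$$u:=\theta_{11}-\theta_{22}+i(\theta_{12}+\theta_{21}),\qquad\xi:=\frac{\theta_{13}+\theta_{31}}2+i\,\frac{\theta_{23}+\theta_{32}}2,\qquad h:=1-\theta_{11}-\theta_{22}.$$

With $\varepsilon:=1/100$, let

$$F(\theta):=\frac h{\varepsilon^2}+\frac{|\xi|^2-\varepsilon\operatorname{Im}(u\bar\xi^{\,2})}{1-\varepsilon^2|u|^2}. \tag{4}$$

**Theorem 1.** *Let $\mathcal C=\mathcal B$ or $\mathcal C=\mathcal S$. The rational function (4) is analytic and convex on a neighborhood of $\mathcal C$, and $\min_{\mathcal C}F=0$. Take any $\theta_1\in\mathcal C$ with $\xi(\theta_1)\ne0$ and any sequence $\gamma_t\in[0,1]$. Then every LO step in (2) has a unique solution, and:*

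*(i) If $\sum_t\gamma_t<\infty$, the iterates converge to a non-stationary point.*

*(ii) If $\sum_t\gamma_t=\infty$, then $F(\theta_t)\to0$ and $g_t\to0$, but the iterates have two limit points at distance at least $1/\sqrt2$.*

*(iii) Suppose that $\mathcal C=\mathcal S$ and $\theta_1$ has rank one. Then the away-step and pairwise algorithms with exact line search, and the fully corrective algorithm [13], started with active set $\{\theta_1\}$, all generate (2) with $\gamma_t\equiv1$. Hence they diverge as in (ii).*

Since the step sizes are arbitrary, the theorem covers adaptive rules, randomized rules, and rules that know the instance in advance. The distance $1/\sqrt2$ is half the diameter of $\mathcal S$.

For the classical rules, neither a curved constraint set nor a non-quadratic objective is needed.

**Theorem 2.** *In each case below, $F(\theta_t)\to0=\min_{\mathcal C}F$ and the FW iterates diverge, however ties between vertices are resolved.*

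*(a) Suppose that $\gamma_t\in(0,1]$ and*

$$\gamma_t\to0,\qquad \frac1{\gamma_{t+1}}-\frac1{\gamma_t}\to\kappa\in[0,\infty)\setminus\{1\}. \tag{5}$$

*Index the coordinates of $\mathcal C=\Delta_4$ by $00,01,10,11$, fix an irrational $\rho\in(0,1/4)$, and let*

$$F(\theta)=(\theta_{10}+\theta_{11}-\rho)^2+(\theta_{01}+\theta_{11}-2\rho)^2. \tag{6}$$

*The conclusion holds for every start.*

*(b) For each $L\ge1$ there is a polytope $\mathcal C\subset\mathbb R^4$ with seven vertices such that, for $F(\theta)=\frac12([\theta]_1^2+[\theta]_2^2+[\theta]_3^2)$ and each rule in (3), the conclusion holds for a nonempty relatively open set of starts.*

*(c) There is $A\in\mathbb R^{8\times12}$ such that, for $\mathcal C=\Delta_{12}$, $F(\theta)=\frac12\|A\theta\|^2$ and $\gamma_t=1/t$, the conclusion holds for a nonempty relatively open set of starts.*

Condition (5) covers $\gamma_t=t^{-\alpha}$ for $0<\alpha<1$, the rule $2/(t+1)$, and $\ell/(t+\ell)$ for all positive $\ell\neq1$. For $\gamma_t=2/(t+1)$, the rational value $\rho=1/4$ also works. In that case $[\theta_t]_{11}$ has lower limit $1/40$ and upper limit $9/40$, from every start.

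Theorem 1 is proved in Section 3. Theorem 2 and the rational example are proved in Appendix A. We first record consequences for related algorithms.

### 2.1 Online and decentralized FW algorithms

The online algorithm of [1] reduces to (2) when all the losses equal $F$. The decentralized algorithm of [1] reduces to (2) when all agents have the objective $F$ and the same start. By Theorem 1, no choice of step sizes guarantees that either algorithm converges to a stationary point on all convex semialgebraic problems.

### 2.2 Von Neumann's algorithm and fictitious play

Von Neumann's algorithm [14] seeks $\theta\in\Delta_n$ with $A\theta=0$, where $A$ has unit columns. It is FW with exact line search on $\frac12\|A\theta\|^2$. In the proof of Theorem 2(b), the first three coordinates of each vertex form a unit vector. Passing to barycentric weights gives a feasible $3\times7$ system on which these iterates diverge from suitable starts.

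In a finite game with identical interests, the empirical frequencies of fictitious play approach the set of equilibria [15]. They need not converge to a point. Take two players with common payoff matrix $-A^\top A$, where $A$ is the matrix of Appendix A.3. Let both open with the action labelled $W(s_0)$ there, and update simultaneously. Their best responses are unique, and both empirical distributions are the divergent iterates of Theorem 2(c).

## 3 Proof of Theorem 1

We show that every step shrinks $\xi$ and turns it clockwise. Thus $\xi$ can approach zero only by winding infinitely often. The coordinate $u$, which is free on the solution set, is forced to follow this rotation.

**Convexity.** Duality between the nuclear and operator norms gives $|u|\le1$, $|\xi|\le1/2$ and $h\ge0$ on $\mathcal B$. For $|u|<1/\varepsilon$, we claim that

$$F(\theta)=\varepsilon^{-2}h+\max_{y\in\mathbb C}\big\{2\operatorname{Re}(\bar y\xi)-|y|^2-\varepsilon\operatorname{Im}(u\bar y^2)\big\}. \tag{7}$$

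The expression in braces is a strictly concave quadratic in $y$. Its maximizer satisfies

$$\xi=y-i\varepsilon u\bar y,\qquad\text{equivalently}\qquad y=\frac{\xi+i\varepsilon u\bar\xi}{1-\varepsilon^2|u|^2}. \tag{8}$$

The maximum is $\operatorname{Re}(\bar y\xi)$, which equals the second term of (4). Hence $F$ is a maximum of affine functions of $\theta$, and is convex. On $\mathcal B$ it is nonnegative, and it is positive when $\xi\ne0$. It vanishes at $\operatorname{diag}(1,0,0)\in\mathcal S$.

**The LO step.** Fix $\theta\in\mathcal C$ with $\xi\ne0$, and put $\zeta:=\xi^2/|\xi|^2$. We claim that the LO solution $a$ is unique and that $\xi(a)=-\lambda\xi$, where

$$\frac{\varepsilon^2}2\le|\lambda|\le2\varepsilon^2,\qquad\Big|\arg\lambda-\frac\pi4\Big|\le2\varepsilon,\qquad h(a)\le2\varepsilon^4|\xi|^2,\qquad|u(a)-i\zeta|\le5\varepsilon. \tag{9}$$

Let $y$ be given by (8), and set $r:=|y|$. Then $|\xi/y-1|\le\varepsilon$, so $0<r\le|\xi|/(1-\varepsilon)\le1$. Differentiating (7) gives, for every matrix $b$,

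$$\langle\nabla F(\theta),b\rangle=-\varepsilon^{-2}(b_{11}+b_{22})+2\operatorname{Re}(\bar y\,\xi(b))-\varepsilon\operatorname{Im}(u(b)\bar y^2). \tag{10}$$

In particular, $\nabla F(\theta)$ is symmetric. Introduce orthonormal coordinates $(p,q,s)$ for $v\in\mathbb R^3$ by

$$v_1+iv_2=(y/r)(p+iq),\qquad v_3=-s.$$

We have $u(vv^\top)=(v_1+iv_2)^2$ and $\xi(vv^\top)=v_3(v_1+iv_2)$. By (10), the matrix of $-\nabla F(\theta)$ in these coordinates is

$$\begin{pmatrix}\varepsilon^{-2}&\varepsilon r^2&r\\ \varepsilon r^2&\varepsilon^{-2}&0\\ r&0&0\end{pmatrix}.$$

This matrix is nonnegative and irreducible, and has a positive diagonal entry. By the Perron-Frobenius theorem, its largest eigenvalue $\mu$ is simple and exceeds the other eigenvalues in modulus. It has a unit eigenvector with $p,q,s>0$. For the corresponding $v$, the matrix $a=vv^\top$ is therefore the unique LO solution on both $\mathcal B$ and $\mathcal S$.

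The eigenvector equations are

$$(\mu-\varepsilon^{-2})p=\varepsilon r^2q+rs,\qquad(\mu-\varepsilon^{-2})q=\varepsilon r^2p,\qquad\mu s=rp.$$

The second equation and the row sums give $\varepsilon^{-2}<\mu\le\varepsilon^{-2}+2$. Write $\beta:=\arg(p+iq)$. Eliminating $s$ and $\mu-\varepsilon^{-2}$ yields

$$2\cot2\beta=\frac pq-\frac qp=\frac1{\varepsilon\mu}\in(0,\varepsilon).$$

Thus $p>q$ and $|\beta-\pi/4|\le\varepsilon/4$. Also $h(a)=s^2\le\varepsilon^4r^2\le2\varepsilon^4|\xi|^2$. Finally,

$$\lambda=\frac{p(p+iq)}\mu\cdot\frac y\xi,\qquad u(a)=(1-s^2)\,e^{2i\arg\lambda}\,\zeta.$$

Here $0.7\le(1-s^2)/\sqrt2\le p\,|p+iq|\le1$ and $|\arg(y/\xi)|\le\arcsin\varepsilon$. The remaining bounds in (9) follow.

**The rotation.** We use a subscript $t$ for quantities evaluated at $\theta_t$. As long as $\xi_t\ne0$,

$$\xi_{t+1}=m_t\xi_t,\qquad m_t:=1-\gamma_t-\gamma_t\lambda_t. \tag{11}$$

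The factor $m_t$ lies on the segment from $1$ to $-\lambda_t$, which misses zero because $\operatorname{Im}\lambda_t>0$. So $\xi_t\ne0$ for all $t$, and all LO solutions are unique.

Moreover $|m_t|\le1-\gamma_t/2$, and the angle $\delta_t:=-\arg m_t$ satisfies

$$\frac{\varepsilon^2}4\gamma_t\le\delta_t\le\frac{3\pi}4+2\varepsilon,\qquad\qquad\delta_t\le2\pi\varepsilon^2\frac{\gamma_t}{1-\gamma_t}\quad\text{if }\gamma_t<1. \tag{12}$$

The lower bound follows from $\sin\delta_t=\gamma_t\operatorname{Im}\lambda_t/|m_t|$. The first upper bound follows from $\delta_t\le\pi-\arg\lambda_t$. The last bound uses $|\arg(1-x)|\le\pi|x|$ for complex $x\neq1$.

**Proof of (i).** Summable steps make $\theta_t$ converge. The factors $m_t$ are nonzero and $\sum_t|1-m_t|<\infty$, so their infinite product is nonzero. The limit therefore has $\xi\ne0$ and $F>0$. By convexity it is not stationary.

**Proof of (ii).** Now $\xi_t\to0$ by (11), and $h(a_t)\to0$ by (9). Since $h_{t+1}=(1-\gamma_t)h_t+\gamma_th(a_t)$ and $\sum_t\gamma_t=\infty$, we get $h_t\to0$. Hence $F(\theta_t)\to0$. The gap is continuous and vanishes at minimizers, so $g_t\to0$.

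By (12), $\sum_t\delta_t=\infty$. We first show that

$$\text{for every }S\text{ there is }T>S\text{ with }|u_T-i\zeta_S|\le16\varepsilon. \tag{13}$$

Let $T$ be the first index with $\sum_{t=S}^{T-1}\delta_t\ge2\varepsilon$. For $S\le t<T$ we have $|\zeta_t-\zeta_S|\le4\varepsilon$, and so $|u(a_t)-i\zeta_S|\le9\varepsilon$.

Put $\Pi:=\prod_{t=S}^{T-1}(1-\gamma_t)$. If $\Pi>0$, then (12) gives

$$2\varepsilon\le2\pi\varepsilon^2\sum_{t=S}^{T-1}\frac{\gamma_t}{1-\gamma_t}\le2\pi\varepsilon^2\prod_{t=S}^{T-1}\Big(1+\frac{\gamma_t}{1-\gamma_t}\Big)=\frac{2\pi\varepsilon^2}\Pi.$$

So $\Pi\le\pi\varepsilon$ in all cases. The number $u_T$ is a convex combination of $u_S$, with weight $\Pi$, and of $u(a_S),\dots,u(a_{T-1})$. Therefore $|u_T-i\zeta_S|\le2\pi\varepsilon+9\varepsilon$, which proves (13).

Next, there are arbitrarily late indices $S<S'$ with

$$\frac\pi4\le\sum_{t=S}^{S'-1}\delta_t\le\frac{3\pi}4+2\varepsilon.$$

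If $\delta_t\ge\pi/4$ infinitely often, use such a single step. Otherwise, start at a late index and stop when the sum first reaches $\pi/4$. For these pairs,

$$|\zeta_S-\zeta_{S'}|\ge2\sin(\pi/4-2\varepsilon)>1.38.$$

Applying (13) to $S$ and $S'$ gives arbitrarily late $T,T'$ with $|u_T-u_{T'}|>1.38-0.32>1$. Since $\|\theta-\theta'\|\ge|u(\theta)-u(\theta')|/\sqrt2$, compactness yields the two limit points.

**Proof of (iii).** Suppose inductively that all steps before $t$ were unit FW steps. Fix $k\le t$ and put $x:=|\xi_k|\ge|\xi_t|$. Nonnegativity of the $2\times2$ principal minors of $\theta_k\in\mathcal S$ gives $h_k\ge x^2$.

By (8) and (9), at the point $a_t$ we have $h\le2\varepsilon^4x^2$ and $|\xi|,|y|\le x$. Formula (10) then gives

$$\langle\nabla F(a_t),\theta_k-a_t\rangle\ge\varepsilon^{-2}(1-2\varepsilon^4)x^2-4x^2-2\varepsilon x^2>0.$$

By convexity, $a_t$ is the unique minimizer of $F$ on $\operatorname{conv}\{\theta_1,\dots,\theta_t,a_t\}$. The fully corrective algorithm therefore moves to $a_t$.

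With active set $\{\theta_t\}$, the away-step and pairwise algorithms both search the segment $[\theta_t,a_t]$. They also move to $a_t$, and their active set is again a singleton. ∎

## 4 Application to Matrix Completion

The experiment in [1] applies FW to

$$\min_\theta\sum_{(k,l)\in\Omega}\ell(\theta_{kl}-Y_{kl})\quad\text{s.t.}\quad\|\theta\|_*\le R. \tag{14}$$

It uses the square loss with $\gamma_t=2/(t+1)$, and the non-convex loss $\ell(r)=1-e^{-r^2/\sigma}$ with $\gamma_t=t^{-3/4}$. The next result covers both settings. Write

$$M(x_0,x_1,x_2,x_3):=\begin{pmatrix}x_0&x_1&x_2&x_3\\x_1&x_0&x_3&x_2\\x_2&x_3&x_0&x_1\\x_3&x_2&x_1&x_0\end{pmatrix}.$$

**Corollary 3.** *Let $\ell$ be continuously differentiable with $r\ell'(r)>0$ for $r\ne0$, and let the steps satisfy (5). In (14), take $R=4$, observe all entries off the anti-diagonal, and let $Y$ agree there with $M(2,2\rho-1,4\rho-1,0)$. Start FW at zero. For all but countably many $\rho\in(0,1/4)$, every LO solution is unique, the observed entries converge and $g_t\to0$, but each missing entry diverges.*

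*Proof.* For $s_1,s_2\in\{\pm1\}$, the four orthogonal vectors $v=(1,s_1,s_2,s_1s_2)^\top$ are eigenvectors of $M(x_0,\dots,x_3)$. Their eigenvalues are $x_0+s_1x_1+s_2x_2+s_1s_2x_3$. Also $vv^\top=M(1,s_1,s_2,s_1s_2)$, which has nuclear norm $4$.

Run the example of Theorem 2(a) from the barycenter of $\Delta_4$. Let $z^1_t,z^2_t$ be the two sums of coordinates appearing in (6), and let $x_t$ be coordinate $11$.

Each $z^j_t$ is obtained from $1/2$ by finitely many updates $z\mapsto(1-\gamma_k)z+\gamma_kb$ with $b\in\{0,1\}$. The possible values form a countable set that does not depend on $\rho$. Choose an irrational $\rho$ such that $\rho$ and $2\rho$ avoid this set.

We claim that the iterates for (14) are

$$\theta_t=M\big(d_t,\ 2z^1_t-1,\ 2z^2_t-1,\ 4x_t-2z^1_t-2z^2_t+1\big),\qquad d_t:=1-\prod_{k<t}(1-\gamma_k). \tag{15}$$

This holds at $t=1$. Given (15), the gradient is $M(G_0,G_1,G_2,0)$, where $G_0=\ell'(d_t-2)<0$, and $G_j\ne0$ has the sign of $z^j_t-j\rho$ for $j=1,2$.

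The eigenvalue of largest modulus is therefore simple and negative. It corresponds to $s_j=-\operatorname{sign}G_j$, so the unique LO solution is $M(1,s_1,s_2,s_1s_2)$. The simplex algorithm selects the vertex with binary label $b^j=(1+s_j)/2$. Since $s_1s_2=4b^1b^2-2b^1-2b^2+1$, formula (15) holds at $t+1$.

By Theorem 2(a), $z^j_t\to j\rho$ while the simplex iterates diverge. These iterates are affine functions of $(z^1_t,z^2_t,x_t)$, so $x_t$ diverges. Condition (5) gives $\sum_t\gamma_t=\infty$, so $d_t\to1$. The claims about the entries now follow from (15). Finally, $d_t\to1$ and $G_1,G_2\to0$ imply $g_t\to0$. ∎

**Conclusions.** Convexity and semialgebraicity together do not ensure that FW iterates converge to a solution, whatever the step sizes. For the classical rules, a quadratic objective over a polytope does not ensure it either. Our examples have non-isolated solutions, and they do not cover methods that regularize the objective or deliberately perturb the LO step. We leave open whether one convex quadratic on a semialgebraic set can defeat all step sizes, and whether divergence occurs for a set of least-squares data of positive measure.

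## Appendix A: Proof of Theorem 2

Each part studies a rescaled residual, as in the correspondence between FW and herding [16]. Notation is local to each part.

### A.1 Open-loop steps

Put $\rho_j:=j\rho$ for $j=1,2$, and

$$z^1:=\theta_{10}+\theta_{11},\qquad z^2:=\theta_{01}+\theta_{11},\qquad x:=\theta_{11}.$$

The LO step selects a vertex with label $(b^1_t,b^2_t)$, where $b^j_t=1$ if $z^j_t<\rho_j$ and $b^j_t=0$ if $z^j_t>\rho_j$. Either value is allowed at equality. Thus

$$z^j_{t+1}=(1-\gamma_t)z^j_t+\gamma_tb^j_t,\qquad x_{t+1}=(1-\gamma_t)x_t+\gamma_tb^1_tb^2_t. \tag{16}$$

Condition (5) implies $\sum_t\gamma_t=\infty$ and $\gamma_{t+1}/\gamma_t\to1$. We consider only large $t$.

**Rescaling.** Set $w^j_t:=(\gamma_t^{-1}-1)(z^j_t-\rho_j)$. Then

$$w^j_{t+1}=(1-\epsilon_t)(w^j_t+b^j_t-\rho_j),\qquad\epsilon_t:=1-\gamma_t(\gamma_{t+1}^{-1}-1)=(1-\kappa+o(1))\gamma_t. \tag{17}$$

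This is the recursion of a leaky sigma-delta modulator [17], with a vanishing leak.

The sequence $b^j_t$ is not eventually constant, since otherwise $z^j_t$ would tend to that constant and contradict the selection rule. So there are arbitrarily late $t$ with $b^j_t=1$ and $b^j_{t+1}=0$. At such a time, $w^j_t\in[-1,0]$.

Whenever $w^j_t\in[-1,1]$, the number $w^j_t+b^j_t-\rho_j$ lies in $I_j:=[-\rho_j,1-\rho_j]\subset(-1,1)$. By induction, $\operatorname{dist}(w^j_t,I_j)\to0$. In particular $z^j_t\to\rho_j$ and $F(\theta_t)\to0$.

**A slow phase.** Since $2\rho_1=\rho_2$, (17) lets us choose real numbers $\psi_t\equiv2w^1_t-w^2_t\pmod1$ such that

$$\psi_{t+1}-\psi_t=-\frac{\epsilon_t}{1-\epsilon_t}\,(2w^1_{t+1}-w^2_{t+1}). \tag{18}$$

Fix $N$ and put $\sigma_n:=w^1_t-n\rho$. As $t\to\infty$, uniformly for $0\le n<N$,

$$w^1_{t+n}\equiv\sigma_n+o(1),\qquad w^2_{t+n}\equiv2\sigma_n-\psi_t+o(1)\pmod1.$$

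The residue of $w^j$ determines its value and $b^j$, except within $o(1)$ of $-\rho_j$ or $0$. By irrationality of $\rho$, at most four indices $n$ are exceptional once $t$ is large.

At the other indices, $b^1b^2=1$ exactly when $\sigma_n\in[-\rho,0]$ and $2\sigma_n-\psi_t\in[-2\rho,0]$ modulo $1$. These conditions describe an arc of length $\nu(\psi_t)$, where

$$\nu(\psi):=\tfrac12\max\{0,\ 2\rho-\operatorname{dist}(\psi,\mathbb Z)\}.$$

An irrational rotation equidistributes uniformly over starting points and arcs. Hence both quantities

$$\Big|\frac1N\sum_{n<N}w^j_{t+n}-\Big(\frac12-\rho_j\Big)\Big|,\qquad\Big|\frac1N\sum_{n<N}b^1_{t+n}b^2_{t+n}-\nu(\psi_t)\Big| \tag{19}$$

tend to zero when we first take $\limsup_{t\to\infty}$ and then $N\to\infty$. In particular, the limiting block average of $2w^1-w^2$ is $2(\frac12-\rho)-(\frac12-2\rho)=\frac12$.

**Divergence.** Fix $\tau>0$. For each $S$, let $T$ be the first index with $\sum_{t=S}^{T-1}\gamma_t\ge\tau$. Split this window into blocks of length $N$. Within a block, $\gamma_t$ varies by a factor $1+o(1)$ and $\psi_t$ varies by $o(1)$. An incomplete block has total weight $o(1)$.

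Apply (18) and (19), letting $S\to\infty$ and then $N\to\infty$. Uniformly for $S\le k\le T$, we obtain

$$\psi_k=\psi_S-\frac{1-\kappa}2\sum_{t=S}^{k-1}\gamma_t+o(1),$$

and consequently

$$\sum_{t=S}^{T-1}\gamma_tb^1_tb^2_t=\int_0^\tau\nu\Big(\psi_S-\frac{1-\kappa}2s\Big)ds+o(1).$$

Suppose that $x_t\to x^*$. Choose a sequence of indices $S$ along which $\psi_S\to\psi^*$ modulo $1$. Summing (16) over the windows gives

$$\int_0^\tau\nu\Big(\psi^*-\frac{1-\kappa}2s\Big)ds=x^*\tau\qquad\text{for every }\tau>0.$$

Since $\kappa\ne1$, the continuous periodic function $\nu$ must be constant. But $\nu(0)=\rho$ and $\nu(1/2)=0$. This proves (a). ∎

**The rational example.** Let $\rho=1/4$ and $\gamma_t=2/(t+1)$. Then $\theta_{t+1}$ is the average of $a_1,\dots,a_t$ with weights proportional to $1,\dots,t$.

Up to a common sign, the sums $\sum_{k\le t}k(2b^2_k-1)$ are $1,-1,2,-2,\dots$. Hence $b^2_t$ alternates. For $t\geq 2$, the other bit is governed by the sign of $V_t:=\sum_{k<t}k(4b^1_k-1)$.

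Take a large $n$ with $b^1_{n-1}=0$ and $b^1_n=1$, so that $1-n\le V_n\le0$. Then $b^1_{n+1}=b^1_{n+2}=0$ and $V_{n+3}=V_n+n-3$. The next $1$ occurs either at $n+3$, with $V_{n+3}\in[-2,0]$, or at $n+4$, with $V_{n+4}=V_n-6$.

Each gap of length four lowers $V_n+n-3$ by two. So consecutive gaps of length three end at times satisfying $n_{k+1}=3n_k+O(1)$. Each such gap changes the parity of the times at which $b^1=1$.

The density of $b^1b^2=1$ on $[n_k,n_{k+1})$ therefore alternates between $1/4$ and $0$. Up to $o(1)$, these intervals act on $x$ by $x\mapsto x/9+2/9$ and $x\mapsto x/9$ in turn, and $x$ stays between its endpoint values on each interval. The attracting two-cycle of these maps is $\{1/40,9/40\}$, which gives the stated limits.

### A.2 Line search and short steps

Write $\theta=(z,h,x)\in\mathbb R^2\times\mathbb R\times\mathbb R$, so that $F=\frac12(\|z\|^2+h^2)$. Define two sets of unit vectors,

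$$Q_+:=\{(1,0),(-1,0),(-\tfrac35,-\tfrac45)\},\qquad Q_-:=\{(0,1),(0,-1),(\tfrac45,\tfrac35)\}.$$

For a small $\eta>0$, let $\mathcal C$ be the convex hull of the apex $(0,0,1,0)$ and the six points $(q,0,\pm\sqrt\eta)$ with $q\in Q_\pm$.

The reflection $J(z_1,z_2):=(-z_2,-z_1)$ exchanges $Q_+$ and $Q_-$. Thus $(z,h,x)\mapsto(Jz,h,-x)$ preserves the problem and the rules (3).

Put $\omega=1$ for line search and $\omega=1/L$ for the other two rules. Below, $O(\cdot)$ and $o(1)$ refer to $\eta\to0$ with $L$ fixed, uniformly over the iterates considered.

**Rescaling.** Set $m:=\omega/(2-\omega)$ and $w:=z/(mh^2)$. Suppose that $0<h^2\le\eta$ and $\|w\|\le2$. The apex has positive LO cost and is not selected. The selected vector $q$ attains

$$\sigma:=\max_{q\in Q_+\cup Q_-}\langle-w,q\rangle=\max\Big\{|w_1|,\ |w_2|,\ \frac{3w_1+4w_2}5,\ -\frac{4w_1+3w_2}5\Big\}.$$

The gap is $g=h^2(1+m\sigma)+\|z\|^2$. Both $\|q-z\|^2+h^2$ and $\|a-\theta\|^2$ equal $1+O(\eta)$. So each rule in (3) gives $\gamma=\omega g(1+O(\eta))=O(\eta)$.

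From $z^+=(1-\gamma)z+\gamma q$ and $h^+=(1-\gamma)h$, we get

$$w^+=\frac w{1-\gamma}+\big(2+\omega(\sigma-1)+O(\eta)\big)\,q, \tag{20}$$

where the error term is a scalar.

**One phase.** Consider the set

$$U:=\{\theta\in\mathcal C:\ 0<h<\sqrt\eta,\ \ \|w-(1.1,\,0.2)\|<0.01\}.$$

It is relatively open. It is nonempty because $0$ is interior to $\operatorname{conv}(Q_+\cup Q_-)$. Start in $U$.

In the region $0.8\le|w_1|\le1.2$, $0<w_2\le0.7$, the formula for $\sigma$ leaves two choices. If $w_1>0$ and $w_2>w_1/2$, the LO step selects the *exit vector* $(-\frac35,-\frac45)$. If $w_1>0$ and $w_2=w_1/2$, it may select the exit vector or the *horizontal vector* $(-\operatorname{sign}w_1,0)$. In all other cases it selects the horizontal vector.

By (20), a horizontal step reverses the sign of $w_1$ and gives

$$|w_1^+|-1=-(1-\omega)(|w_1|-1)+O(\eta),\qquad w_2^+=\frac{w_2}{1-\gamma}. \tag{21}$$

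After $n$ horizontal steps, for small $\eta$,

$$\big||w_1|-1\big|\le0.11(1-\omega)^n+O(\eta)\le0.12. \tag{22}$$

Meanwhile $w_2$ increases by $O(\eta)$ per step. Once $w_2>0.56$, the exit vector is selected within two steps. Hence the iterates stay in the stated region until the exit.

The exit does occur. Otherwise $hw_2$ would be constant by (21), with $w_2$ bounded. Then $h$ and $\gamma$ would be bounded below by positive constants, contradicting $h^+=(1-\gamma)h$.

An exit requires $w_2\ge0.44$, which takes at least a constant multiple of $1/\eta$ steps. By (22), $w_1=1+o(1)$ both at the exit and two steps earlier. At the exit $w_2\ge w_1/2$, whereas two steps earlier $w_2\le w_1/2$. Thus the exit takes place at $w=(1,\frac12)+o(1)$, and (20) gives

$$w^+=(1,\tfrac12)+2(-\tfrac35,-\tfrac45)+o(1)=J(1.1,\,0.2)+o(1).$$

For sufficiently small $\eta$, the phase therefore ends in the mirror image of $U$. By symmetry, the next phase returns to $U$, and the two phases alternate forever.

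**Divergence.** By (21), the product of the factors $1-\gamma_t$ over a phase is at most $0.21/0.49<0.45$. So $h_t\to0$. Since $w$ stays bounded, $F(\theta_t)\to0$.

Every vertex selected in a phase starting in $U$ has last coordinate $\sqrt\eta$. At the end of such a phase,

$$x\ge\sqrt\eta-0.45\cdot2\sqrt\eta=\sqrt\eta/10.$$

At the end of a mirrored phase, $x\le-\sqrt\eta/10$. Taking $\eta$ small enough for both values of $\omega$ proves (b). ∎

### A.3 The step size $1/t$

An interval exchange is a bijection of $[0,1)$ that translates each interval of a finite partition. We use Keane's theorem [18]: *there is an exchange $\mathcal T$ of four intervals whose orbits are all dense and which has two distinct ergodic invariant probability measures.*

**An orbit without limiting frequencies.** The following Baire argument is classical. The two measures $\mu,\mu'$ have no atoms, since all orbits are infinite. So they differ on an interval $J=[0,\beta)$, where $\beta$ is not a cut point. Relabel them and choose $c,c'$ with $\mu(J)<c<c'<\mu'(J)$.

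Adding $\beta$ as a cut point gives five intervals $I_j=[\beta_{j-1},\beta_j)$, on which $\mathcal T(s)=s+\tau_j$. Let $X$ be the set of points whose full orbits avoid the cut points. Its complement is countable, so $X$ is a Baire space. The averages

$$R_n(s):=\frac1n\sum_{k<n}\mathbf 1_J(\mathcal T^ks)$$

are locally constant on $X$. By Birkhoff's theorem they tend to $\mu(J)$ on one dense orbit in $X$, and to $\mu'(J)$ on another. For every $N$, the sets $\bigcup_{n\ge N}\{R_n<c\}$ and $\bigcup_{n\ge N}\{R_n>c'\}$ are therefore open and dense in $X$. Choose $s_0$ in the intersection of all these sets. Then $R_n(s_0)$ diverges.

**Simulation by FW.** Let $e_0,\dots,e_7$ be the standard basis of $\mathbb R^8$. Put $\delta:=1/100$ and $c_j:=\beta_1+\dots+\beta_{j-1}$. For $1\le j\le5$ and $s\in[0,1)$, define

$$p_j:=e_j-e_0-j\delta e_6,\qquad q_j:=e_0-e_j+(j+\tau_j)\delta e_6,\qquad W(s):=e_0+e_7+\delta se_6+\delta^2\sum_{k=1}^5c_ke_k.$$

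The twelve columns of $A$ are the $p_j$, the $q_j$, $W(s_0)$ and $-e_7/2$. The LO step selects a column with the smallest inner product with $A\theta_t$. Since $\gamma_t=1/t$, the vector $tA\theta_{t+1}$ is the sum of the first $t$ selected columns.

Start sufficiently near the vertex whose column is $-e_7/2$. The first selection is then $W(s_0)$.

Suppose that the current sum is $W(s)$, with $s$ interior to $I_j$. We have

$$\langle W(s),p_k\rangle=-1+\delta^2(c_k-ks).$$

The difference between the values for $k+1$ and $k$ is $\delta^2(\beta_k-s)$, so their unique minimum is at $k=j$. All other columns have inner product at least $-1/2$. Thus $p_j$ is selected.

For the new sum $W(s)+p_j$, the inner products are the following, with errors smaller than $0.01$:

| Column | $q_j$ | $-e_7/2$ | $p_k,\ q_k\ (k\ne j)$ | $p_j,\ W(s_0)$ |
|---|---|---|---|---|
| Inner product | $-1$ | $-1/2$ | $0$ | $1$ |

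So $q_j$ is selected, and the sum becomes $W(s)+p_j+q_j=W(\mathcal Ts)$.

The algorithm thus follows the orbit of $s_0$, using two iterations per application of $\mathcal T$, with no ties. The sums stay bounded, so $F(\theta_t)\to0$. The total weight in $\theta_{2n+2}$ of the columns $p_j$ with $I_j\subset J$ is

$$\frac n{2n+1}\,R_n(s_0),$$

which diverges. This proves (c). ∎
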